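# Yurinskii's Coupling with a Random Regularization Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian coupling for a $d$-dimensional martingale $S$ must pay for the difference $\Omega$ between its quadratic variation and the target covariance. Yurinskii-type results do so through a non-random matrix $M$ dominating $\Omega$, which in practice leads to the spectral norm of $\Omega$. We show that $M$ may be random, and need not be known until the whole sample has been seen. For a martingale in a Brownian filtration with $-M\preceq\Omega\preceq M$, we construct one Gaussian vector $T$ such that, in every direction $u$, the moments of $u^\top(S-T)$ are bounded by those of $(u^\top Mu)^{1/2}$, with constants free of $d$. This identifies the norm of $\Omega$ which governs $\ell_p$-couplings. It is the trace norm for $p=2$, with optimal constant one, and the Schur multiplier norm for $p=\infty$. For sums of $n$ martingale differences with bounded entries, whose quadratic variation converges entrywise at the parametric rate, we deduce that the worst-case $\ell_\infty$-coupling error of $S/\sqrt n$ is $(d/n)^{1/4}$ up to logarithms. The corresponding optimal rate for martingale empirical processes is also obtained.

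## 1 Introduction

Yurinskii's coupling (Yurinskii, 1978) replaces a sum of independent random vectors by a nearby Gaussian vector, and is a standard route to uniform inference in growing dimension; see Pollard (2002, Chapter 10). When $S=\sum_{i=1}^nX_i$ is a martingale with conditional covariances $V_i$, a second source of error appears. The quadratic variation is random, and differs from the target covariance $\Sigma$ by $\Omega=\sum_iV_i-\Sigma$.

Cattaneo, Masini and Underwood (2025, Theorem 2.1), hereafter CMU, handle this error by regularization. They fix a matrix $M\succeq0$, stop the martingale before its quadratic variation ceases to be dominated by $\Sigma+M$, and add Gaussian noise to reach $\Sigma+M$ exactly. Their bound therefore contains an infimum over *non-random* $M$. Taking $M$ proportional to the identity contributes a multiple of

$$
\left(\frac{\phi_p(d)^2\,\mathbb E\|\Omega\|_2}{\eta^2}\right)^{1/3}\tag{1.1}
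$$

to their bound on $\mathbb P(\|S-T\|_p>\eta)$, where $\phi_p(d)^2=pd^{2/p}$ for finite $p$ and $\phi_\infty(d)^2=2\log 2d$.

The construction needs $M$ before the first observation. This paper asks whether the conclusion does: *can $M$ be chosen after seeing the data?* In dimension one it can, by the Dambis–Dubins–Schwarz time change, but in higher dimensions the coordinates share no clock. The question matters because $\Omega$ may be large in a few unpredictable directions, and a fixed $M$ has to cover all the possibilities. We answer it affirmatively and obtain the following.

1. Any random $M$ with $-M\preceq\Omega\preceq M$ is admissible. A *single* coupling serves all directions, norms and thresholds.
2. The spectral norm in (1.1) is replaced by a smaller norm $\nu_p(\Omega)$, which is *necessary* for every value of $\Omega$.
3. For bounded data with $\|\Omega\|_{\max}$ of order $\sqrt n$, the condition $d/n\to0$ is necessary and sufficient, up to logarithms, for the worst-case $\ell_\infty$-coupling error to be $o(\sqrt n)$. Using (1.1) requires $d^2/n\to0$.
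4. For martingale empirical processes with entropy exponent $\alpha$, the normalized rate $n^{-1/(2\alpha+6)}$ improves to $n^{-1/(\alpha+4)}$, and this exponent is optimal under our assumptions.

Apart from CMU, the nearest antecedent is Fang, Koike and Su (2026), who prove Wasserstein bounds and a Yurinskii coupling for martingales. Their Theorem 2.2 uses a non-random dominating matrix, their Theorem 2.3 uses moments of $\|\Omega\|_2$, and their Theorem 3.1 contains a term of the form (1.1). A non-random dominating matrix appears earlier in Belloni and Oliveira (2018), while Li and Liao (2020) work in $\ell_2$ under an eigenvalue condition. Bonis (2026) obtains Wasserstein rates from concentration of partial covariances, whereas we use only the terminal quadratic variation. Cattaneo, Masini and Underwood (2026) develop higher-order couplings for independent data. Su and Sun (2026) show that $\|\Omega\|_{\max}$ controls probabilities of rectangles with only logarithmic dependence on $d$; Section 3 shows that this is impossible for couplings.

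Several ingredients are borrowed. Our potential function is the parallel sum of Anderson and Duffin (1969), applied to an indefinite matrix. Reweighting increments to stabilize their quadratic variation is familiar from adaptive experiments (Hadad et al., 2021). Embeddings in continuous martingales were used for high-dimensional Gaussian approximation by Eldan, Mikulincer and Zhai (2020). Lower bounds which exploit the last steps of a martingale appear in Bolthausen (1982) and Mourrat (2013).

Section 2 states the main theorem and specializes it. Section 3 gives the two optimal rates, and Section 4 concludes. Proofs are in Appendix A.

### 1.1 Notation

We write $\|x\|_p$ for the $\ell_p$-norm of a vector and $\|Y\|_{L^q}$ for the $L^q(\mathbb P)$-norm of a random variable. For a matrix $A$, the spectral norm is $\|A\|_2$, the largest absolute entry is $\|A\|_{\max}$, and the vector of diagonal entries is $\operatorname{diag}A$. For symmetric $A$, set $|A|=(A^2)^{1/2}$. The semi-definite order is $\preceq$, and $e_1,\dots,e_d$ is the standard basis. For $p\in[2,\infty]$, put

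$$\bar p=\min\{p,\ 2+\log d\}.$$

The letter $C$ denotes universal constants, and $Z\sim\mathcal N(0,I)$ is independent of the filtration. We write $Y_n\lesssim_{\mathbb P}a_n$ if $Y_n/a_n$ is bounded in probability. Couplings are defined on an enlarged probability space.

## 2 Main results

We first work in continuous time, where $\Omega$ is the only source of error. Let $(\mathcal H_t)_{0\le t\le1}$ be a filtration satisfying the usual conditions, in which every martingale is continuous and $\mathcal H_0$ is countably generated up to null sets. An example is the filtration generated by a Brownian motion and an independent random variable. Let $(S_t)$ be an $\mathbb R^d$-valued local martingale with $S_0=0$ and quadratic variation matrix $Q_t$. Let $\Sigma\succeq0$ be $\mathcal H_0$-measurable, and set $S=S_1$ and $\Omega=Q_1-\Sigma$.

**Theorem 2.1** (Strong approximation with a random regularization matrix)

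*Let $M$ be a symmetric $\mathcal H_1$-measurable matrix with $-M\preceq\Omega\preceq M$ almost surely and $\mathbb E\operatorname{Tr}M<\infty$. There is a random vector $T$ with $T\mid\mathcal H_0\sim\mathcal N(0,\Sigma)$ such that, for all $u\in\mathbb R^d$ and $q\in[2,\infty)$,*

$$
\big\|u^\top(S-T)\big\|_{L^q}\le Cq^{3/2}\,\big\|(u^\top Mu)^{1/2}\big\|_{L^q},\tag{2.1}
$$

*and, for all $p\in[2,\infty]$ and $\eta>0$,*

$$
\mathbb P\big(\|S-T\|_p>\eta\big)\le\frac{C\bar p^{\,3}\,\mathbb E\|\operatorname{diag}M\|_{p/2}}{\eta^2}.\tag{2.2}
$$

With $\Sigma=0$ and $M=Q_1$, inequality (2.1) is the upper Burkholder–Davis–Gundy inequality, with $q^{3/2}$ in place of $q^{1/2}$. The theorem thus moves the center of that inequality from the origin to an arbitrary Gaussian law. As in CMU, the target may be degenerate and may be a Gaussian mixture. Since $T$ does not depend on $\eta$, bounds in probability follow without the diverging factor in their Remark 2.1.

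The difficulty is that the variance still to be spent, $B_t=\Sigma-Q_t$, can become indefinite long before $M$ is known. With $P_t=2\mathbb E[M\mid\mathcal H_t]$, we replace it by $B_t(B_t+P_t)^{-1}B_t\succeq0$. The difference between the two is the parallel sum of $B_t$ and $P_t$, a matrix supermartingale confined between $-P_t$ and $P_t$. We obtain $T$ by reweighting the increments of $S$, and show that the compensator of this supermartingale controls the resulting error in every direction.

### 2.1 User-friendly formulation

For $p\in[2,\infty]$ and symmetric $A$, define the norm

$$
\nu_p(A)=\min\big\{\|\operatorname{diag}M\|_{p/2}:-M\preceq A\preceq M\big\}.
$$

Let $\mathcal D_p$ be the set of non-negative diagonal matrices $D$ with $\|Dx\|_2\le\|x\|_p$ for all $x$.

**Lemma 2.1** (Computing the norm)

*We have $\nu_p(A)=\max_{D\in\mathcal D_p}\operatorname{Tr}|DAD|$ and $\nu_2(A)=\operatorname{Tr}|A|$. Moreover,*

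$$
\nu_p(A)\le d^{2/p}\min\Big\{\max_j\|Ae_j\|_2,\ \sqrt{\operatorname{rank}A}\;\|A\|_{\max}\Big\}\le d^{2/p}\|A\|_2.
$$

The norm $\nu_\infty$ is the Schur multiplier norm (see Pisier, 2012), although we do not use this fact. Since $M$ may now be optimized separately for each realization of $\Omega$, we obtain the first part of the next result.

**Proposition 2.1** (Simplified strong approximation)

*Suppose $\mathbb E\|\Omega\|_2<\infty$. For each $p\in[2,\infty]$ there is $T\mid\mathcal H_0\sim\mathcal N(0,\Sigma)$ such that, for all $\eta>0$,*

$$
\mathbb P\big(\|S-T\|_p>\eta\big)\le\frac{C\bar p^{\,3}\,\mathbb E[\nu_p(\Omega)]}{\eta^2}.\tag{2.3}
$$

*There is also $T\mid\mathcal H_0\sim\mathcal N(0,\Sigma)$ with*

$$
\mathbb E\|S-T\|_2^2\le\mathbb E\operatorname{Tr}|\Omega|.\tag{2.4}
$$

When $Q_1$ and $\Sigma$ are non-random, (2.4) follows from the inequality of Powers and Størmer (1970). For $d=1$ it follows from the time change.

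The norm $\nu_p(\Omega)$ can be smaller than $d^{2/p}\|\Omega\|_2$ by a factor of $d$. When the two are comparable and $p=\infty$, however, the error given by (1.1) is smaller than ours by a factor of $\log d$.

No smaller function of $\Omega$ can replace $\nu_p$.

**Proposition 2.2** (Optimality of the norm)

*For each $p\in[2,\infty]$ and each symmetric matrix $A$, there are a non-random $\Sigma$ and a Gaussian martingale with $\Omega=A$ such that every coupling with $T\sim\mathcal N(0,\Sigma)$ satisfies*

$$
\mathbb E\|S-T\|_p^2\ge\nu_p(A),\qquad\mathbb P\big(\|S-T\|_p^2\ge\nu_p(A)/2\big)\ge1/12.
$$

In particular, (2.4) is attained for every value of $\Omega$.

### 2.2 Discrete-time martingales

Let $X_1,\dots,X_n$ be square-integrable martingale differences in $\mathbb R^d$ for a countably generated filtration $\mathcal H_0,\dots,\mathcal H_n$. Set $S=\sum_iX_i$, $V_i=\operatorname{Var}[X_i\mid\mathcal H_{i-1}]$ and $\Omega=\sum_iV_i-\Sigma$, where $\Sigma\succeq0$ is integrable and $\mathcal H_0$-measurable. For $k\in[3,4]$, define

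$$
\kappa_{p,k}=\left(\sum_{i=1}^n\sqrt{\mathbb E\|X_i\|_p^k\;\mathbb E\|X_i\|_2^k}\right)^{2/k}.
$$

**Corollary 2.1** (Strong approximation for discrete-time martingales)

*For each $p\in[2,\infty]$ there is $T\mid\mathcal H_0\sim\mathcal N(0,\Sigma)$ such that, for all $k\in[3,4]$ and $\eta>0$,*

$$
\mathbb P\big(\|S-T\|_p>\eta\big)\le\frac{C\bar p^{\,3}}{\eta^2}\Big(\mathbb E[\nu_p(\Omega)]+\bar p\,d^{1/p}\kappa_{p,k}\Big).\tag{2.5}
$$

*If $X_i\mid\mathcal H_{i-1}\sim\mathcal N(0,V_i)$ for all $i$, then Theorem 2.1 and Proposition 2.1 hold as stated, with $M$ measurable with respect to $\mathcal H_n$.*

The term $\kappa_{p,k}$ takes the place of the Lindeberg term in CMU's Corollary 2.2. Here it arises as a further random perturbation of the quadratic variation. The choice $k=4$ gives the order $n^{1/4}$ of their third-order coupling without requiring third moments to vanish. We do not claim that this term is optimal when $\Omega=0$. In that case, under ellipticity, Fang, Koike and Su (2026, Corollary 2.1) obtain better dependence on $n$.

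### 2.3 Stylized example: a loading revealed after time zero

Let $n,d\ge2$, with $d$ a power of two, and let $h_1,\dots,h_d\in\{-1,1\}^d$ be orthogonal. Consider the factor model $X_i=Lf_i+\varepsilon_i$ with trivial $\mathcal H_0$. The variables $\varepsilon_i\sim\mathcal N(0,I)$ and $f_2,\dots,f_n\sim\mathcal N(0,\omega/(n-1))$ are independent, and $f_1=0$. The loading $L$ is a function of $\varepsilon_1$, uniformly distributed on $\{h_1,\dots,h_d\}$.

With $\Sigma=\operatorname{Var}[S]$, we have $\Omega=\omega(LL^\top-I)$. The random choice $M=\omega(LL^\top+I)$ gives

$$\|S-T\|_\infty\lesssim_{\mathbb P}\sqrt\omega\,(\log2d)^{3/2}.$$

If instead $M\succeq0$ is non-random and $\mathbb P(\Omega\preceq M)\ge1/2$, then

$$\operatorname{Tr}M=\sum_kh_k^\top Mh_k/d\ge\omega d(d-1)/2.$$

Since $\operatorname{Tr}\Omega=0$, the vector $(M-\Omega)^{1/2}Z$ appearing in CMU's Theorem 2.1 has a coordinate with conditional variance at least $\omega(d-1)/2$. Their bound is therefore small only for $\eta\gtrsim\sqrt{\omega d}$. The loss comes from the non-randomness of $M$, and cannot be repaired by choosing its shape more carefully.

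## 3 Strong approximation under entrywise conditions

In applications, one can often bound each entry of $\Omega$ while knowing little about its spectrum. We now determine what such information is worth. Throughout this section, $\mathcal H_0$ is trivial and $\Sigma$ is the covariance of $S$.

### 3.1 High-dimensional martingale vectors

**Proposition 3.1** (Optimal $\ell_\infty$-coupling rate)

*(i) If $\|X_i\|_\infty\le1$ for all $i$, there is $T\sim\mathcal N(0,\Sigma)$ such that, for all $\eta>0$,*

$$
\mathbb P\big(\|S-T\|_\infty>\eta\big)\le\frac{C\sqrt d\,(\log2d)^3}{\eta^2}\Big(\mathbb E\|\Omega\|_{\max}+\sqrt n\log2d\Big).
$$

*(ii) Let $d\le n$ be a power of two and $\sqrt n\le\omega\le n/\sqrt d$. There is a martingale with $\|X_i\|_\infty\le1$, $\ nI/4\preceq\Sigma\preceq nI$ and $\mathbb E\|\Omega\|_{\max}\le\omega\sqrt{\log2d}$, for which every coupling with $T\sim\mathcal N(0,\Sigma)$ satisfies*

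$$
\mathbb P\big(\|S-T\|_\infty\ge d^{1/4}\omega^{1/2}/256\big)\ge1/2.
$$

The worst-case error is thus $d^{1/4}\omega^{1/2}$, up to a factor of $(\log2d)^2$. Under the same assumptions, the second-order bound in CMU's Corollary 2.2 gives $(nd)^{1/3}+d^{1/2}\omega^{1/2}$ up to logarithms. For $\omega=\sqrt n$, our error is $o(\sqrt n)$ whenever $d(\log 2d)^8/n\to0$. When $d\asymp n$, no coupling achieves this for the martingale in (ii).

### 3.2 Martingale empirical processes

Let $W_1,\dots,W_n$ be adapted observations, with $n\ge2$. Let $\mathcal F$ be a countable class of functions bounded by one, with $\mathbb E[f(W_i)\mid\mathcal H_{i-1}]=0$ for $f\in\mathcal F$. Both the class and the law of the data may depend on $n$. Put $S(f)=\sum_if(W_i)$ and

$$
\Omega(f,g)=\sum_{i=1}^n\mathbb E[f(W_i)g(W_i)\mid\mathcal H_{i-1}]-\operatorname{Cov}[S(f),S(g)].
$$

Write $\|\cdot\|_\psi$ for the Orlicz norm with $\psi(x)=e^x-1$, and $N(\delta,\mathcal F,\rho)$ for covering numbers.

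**Proposition 3.2** (Optimal rate for martingale empirical processes)

*Fix $\alpha,c_0>0$. Suppose that, for a pseudometric $\rho$, all $f,g\in\mathcal F$ and all $\delta\in(0,1]$,*

$$
\|S(f)-S(g)\|_\psi\le\sqrt n\,\rho(f,g),\qquad N(\delta,\mathcal F,\rho)\le c_0\delta^{-\alpha},\qquad\mathbb E\sup_{f,g}|\Omega(f,g)|\le c_0\sqrt{n\log n}.
$$

*Then there is a zero-mean Gaussian process $T$ with the covariance of $S$ such that*

$$
\sup_{f\in\mathcal F}|S(f)-T(f)|\lesssim_{\mathbb P}n^{\frac12-\frac1{\alpha+4}}(\log n)^2.
$$

*Conversely, if $c_0$ is large enough in terms of $\alpha$, then for each $n$ there is an example satisfying these conditions in which every such coupling has error at least $n^{\frac12-\frac1{\alpha+4}}/256$ with probability at least $1/2$.*

Bounding the terms of CMU's Proposition 3.1 under these assumptions gives $1/(2\alpha+6)$ in place of $1/(\alpha+4)$.

## 4 Conclusion

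The matrix which absorbs the quadratic variation error in Yurinskii's coupling can be chosen with hindsight. As a result, that error is measured by $\nu_p(\Omega)$, and optimal rates follow under entrywise assumptions. We have not determined the best power of $q$ in (2.1), which lies between $1/2$ and $3/2$. Our $\ell_\infty$ results are accordingly sharp only up to logarithms.

## A Proofs of main results

### A.1 Preliminary lemmas

Stopping times take values in $[0,1]$ unless stated otherwise. For matrix semimartingales $X,Y$ and a continuous adapted matrix $J$, the symbol $dX\,J\,dY$ denotes the matrix with entries $\sum_{k,l}J_{kl}\,d\langle X_{ik},Y_{lj}\rangle$. If $J\succeq0$, then $dX\,J\,dX^\top\succeq0$.

We use the Burkholder–Davis–Gundy inequality in the following form (see Barlow and Yor, 1982, for the order of the constant). For a real continuous local martingale $Y$ with $Y_0=0$ and $r\ge1$,

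$$
\big\|\sup_t|Y_t|\big\|_{L^r}\le C\sqrt r\,\big\|\langle Y\rangle_1^{1/2}\big\|_{L^r}.\tag{A.1}
$$

**Lemma A.1** (Gaussian completion)

*Let $Y$ be a continuous local martingale in $\mathbb R^d$ with $Y_0=0$. If $\Sigma'$ is $\mathcal H_0$-measurable and $F=\Sigma'-\langle Y\rangle_1\succeq0$, then $Y_1+F^{1/2}Z\mid\mathcal H_0\sim\mathcal N(0,\Sigma')$.*

**Proof** (Lemma A.1). For $\theta\in\mathbb R^d$, the process $\exp\big(i\theta^\top Y_t-\tfrac12\theta^\top(\Sigma'-\langle Y\rangle_t)\theta\big)$ is a local martingale bounded by one, hence a martingale. Its terminal value is the characteristic function of $Y_1+F^{1/2}Z$ given $\mathcal H_1$. Its initial value is $\exp(-\theta^\top\Sigma'\theta/2)$. $\square$

**Lemma A.2** (An Itô formula)

*Let $G$ and $R\succ0$ be continuous $d\times d$ semimartingales, and set $\Gamma=GR^{-1}$. Then*

$$
d(GR^{-1}G^\top)=dG\,\Gamma^\top+\Gamma\,dG^\top-\Gamma\,dR\,\Gamma^\top+(dG-\Gamma\,dR)R^{-1}(dG-\Gamma\,dR)^\top.
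$$

**Proof** (Lemma A.2). Take $G'=G+g$ and $R'=R+r\succ0$. Then $g-\Gamma r=G'-\Gamma R'$, and expanding the last product below verifies that

$$
G'R'^{-1}G'^\top-GR^{-1}G^\top=g\Gamma^\top+\Gamma g^\top-\Gamma r\Gamma^\top+(g-\Gamma r)R'^{-1}(g-\Gamma r)^\top.
$$

This identifies the first- and second-order Taylor terms in Itô's formula. $\square$

The next lemma is a vector form of an inequality of Garsia (1973), combined with the argument of Lenglart (1977).

**Lemma A.3** (Moments of increasing processes)

*Let $c(t)$ be a continuous adapted vector process with non-decreasing coordinates and $c(0)=0$. Let $m(t)$ be a vector martingale with non-negative coordinates. Suppose that $\mathbb E[c_j(1)-c_j(\tau)\mid\mathcal H_\tau]\le m_j(\tau)$ for all $j$ and all stopping times $\tau$. Take $r\in[1,\infty)$.*

*(i) For $k\in[r,\infty)$ and any stopping time $\sigma$,*

$$\big\|\,\|c(\sigma)\|_r\big\|_{L^k}\le k\,\big\|\,\|m(\sigma)\|_r\,\mathbb I\{\sigma>0\}\big\|_{L^k}.$$

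*(ii) For $s\in[3/2,2]$, we have $\big\|\,\|c(1)\|_r\big\|_{L^s}\le Cr\,\big\|\,\|m(1)\|_r\big\|_{L^s}$.*

**Proof** (Lemma A.3). For (i), we may assume that $c(\sigma)$ is bounded. Indeed, stopping when $\|c\|_r$ reaches a positive level does not increase the right-hand side, by Jensen's inequality.

The processes $a_j=\|c\|_r^{k-r}c_j^{r-1}$, with $0^0=1$, are continuous and non-decreasing, and

$$\|c(\sigma)\|_r^k=k\sum_j\int_0^\sigma a_j\,dc_j.$$

Fix $j$ and let $\tau_y=\sigma\wedge\inf\{t:a_j(t)>y\}$. By the hypothesis and optional stopping,

$$
\begin{aligned}
\mathbb E\int_0^\sigma a_j\,dc_j&=\int_0^\infty\mathbb E\big[(c_j(\sigma)-c_j(\tau_y))\,\mathbb I\{\tau_y<\sigma\}\big]\,dy\\
&\le\int_0^\infty\mathbb E\big[m_j(\sigma)\,\mathbb I\{\tau_y<\sigma\}\big]\,dy\le\mathbb E\big[m_j(\sigma)a_j(\sigma)\,\mathbb I\{\sigma>0\}\big].
\end{aligned}
$$

Hölder's inequality gives $\sum_jm_ja_j\le\|m\|_r\|c\|_r^{k-1}$. A second application, to the expectation, proves (i).

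For (ii), take $k=4r$, $\mu_t=\mathbb E[\|m(1)\|_r\mid\mathcal H_t]$ and $\mu^*=\sup_t\mu_t$. For $\lambda>0$ let $\sigma=1\wedge\inf\{t:\mu_t\ge\lambda\}$. On $\{\sigma>0\}$, continuity gives $\|m(\sigma)\|_r\le\mu^*\wedge\lambda$. By (i) and Markov's inequality,

$$
\mathbb P\big(\|c(1)\|_r>k\lambda\big)\le\mathbb P(\mu^*\ge\lambda)+\mathbb P\big(\|c(\sigma)\|_r>k\lambda\big)\le2\,\mathbb E\big[1\wedge(\mu^*/\lambda)^k\big].
$$

Integrating against $s\lambda^{s-1}d\lambda$ and using $k\ge2s$ gives $\mathbb E\|c(1)\|_r^s\le4k^s\,\mathbb E[(\mu^*)^s]$. Doob's inequality completes the proof. $\square$

### A.2 Main results

**Proof** (Theorem 2.1).

**Part 1: a positive definite substitute for the remaining variance**

Fix $\epsilon>0$ and set

$$
P_t=2\,\mathbb E[M+\epsilon I\mid\mathcal H_t],\qquad B_t=\Sigma-Q_t,\qquad H_t=B_t+P_t.
$$

The matrix $B_t$ is $\mathcal H_t$-measurable and $B_t\succeq-\Omega\succeq-M$. Conditioning gives $B_t\succeq-P_t/2$, so $H_t\succeq P_t/2\succ0$. By continuity, this holds for all $t$ simultaneously. Define

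$$
A=BH^{-1},\qquad\Pi=B-BH^{-1}B=P-PH^{-1}P,\qquad R=BH^{-1}B+\epsilon I=B-\Pi+\epsilon I.
$$

Then $R\succ0$. From $H\succeq P/2$, $H_0\succeq P_0$ and $B_1+\epsilon I\preceq P_1/2$, we obtain

$$
-P\preceq\Pi\preceq P,\qquad\Pi_0\succeq0,\qquad R_1\preceq\tfrac32P_1.\tag{A.2}
$$

Apply Lemma A.2 to the pair $(B,H)$, with $dB=-dQ$ and $dH=dP-dQ$. This gives

$$
dR=-dQ+dK-dN,\qquad d\Pi=dN-dK,\tag{A.3}
$$

where $N_0=K_0=0$ and

$$
dN=A\,dP\,A^\top,\qquad dK=(I-A)\,dQ\,(I-A)^\top+A\,dP\,H^{-1}dP\,A^\top.
$$

Thus $N$ is a symmetric local martingale and $K$ is increasing in the semi-definite order.

Since $R\succeq AHA^\top$, we have $\|R^{-1/2}AH^{1/2}\|_2\le1$, and hence $A^\top R^{-1}A\preceq H^{-1}$. Therefore

$$
dN\,R^{-1}dN\preceq dK.\tag{A.4}
$$

**Part 2: bounding the compensator**

Fix $u\in\mathbb R^d$, $r=q/2\ge1$ and a stopping time $\sigma$. Write

$$
m_t=u^\top P_tu,\qquad c_t=u^\top K_tu,\qquad\gamma=\big\|m_\sigma\mathbb I\{\sigma>0\}\big\|_{L^r}.
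$$

By (A.2), the process $z=u^\top(P+\Pi)u$ lies in $[0,2m]$. By (A.3), $z+c$ is a local martingale. It is non-negative with integrable initial value, so it is a supermartingale. Hence $\mathbb E[c_1-c_\tau\mid\mathcal H_\tau]\le z_\tau\le2m_\tau$ for every stopping time $\tau$, and Lemma A.3(i) yields

$$
\|c_\sigma\|_{L^r}\le2r\gamma.\tag{A.5}
$$

**Part 3: constructing the Gaussian vector**

Let $G$ solve the linear equation

$$
dG=-GR^{-1}\big(dQ+\tfrac12dN\big),\qquad G_0=R_0.
$$

It is driven by a continuous semimartingale, so it has a unique continuous solution on $[0,1]$ (Protter, 2005, Theorem V.7). Put $\Gamma=GR^{-1}$, so that $\Gamma_0=I$ and $GR^{-1}G^\top=\Gamma R\Gamma^\top$.

Apply Lemma A.2 to $(G,R)$. By (A.3), the first three terms sum to $-\Gamma(dQ+dK)\Gamma^\top$, and the local martingale part of $dG-\Gamma\,dR$ is $\tfrac12\Gamma\,dN$. Hence

$$
d(\Gamma R\Gamma^\top)=-\Gamma\,dQ\,\Gamma^\top-d\Lambda,\qquad d\Lambda=\Gamma\big(dK-\tfrac14dN\,R^{-1}dN\big)\Gamma^\top,\tag{A.6}
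$$

with $\Lambda_0=0$. By (A.4), $\Lambda$ is increasing. Integrating (A.6) and using $R_0=\Sigma+\epsilon I-\Pi_0$ gives

$$
F:=\Sigma+\epsilon I-\int_0^1\Gamma\,dQ\,\Gamma^\top=\Pi_0+\Gamma_1R_1\Gamma_1^\top+\Lambda_1\succeq0.
$$

By Lemma A.1, the vector

$$T_\epsilon=\int_0^1\Gamma\,dS+F^{1/2}Z$$

has law $\mathcal N(0,\Sigma+\epsilon I)$ given $\mathcal H_0$. It does not depend on $u$, $q$ or $\sigma$.

**Part 4: bounding the error in one direction**

Define

$$
\Phi_t=\int_0^t(I-\Gamma)\,dQ\,(I-\Gamma)^\top+(I-\Gamma_t)R_t(I-\Gamma_t)^\top+\Lambda_t.
$$

All three terms are positive semi-definite, and $\Phi_0=0$. The middle term equals $R-G-G^\top+\Gamma R\Gamma^\top$. Substituting (A.3), (A.6) and $dG=-\Gamma(dQ+\tfrac12dN)$, the terms in $dQ$ and $d\Lambda$ cancel, leaving

$$
d\Phi=dK-\tfrac12(I-\Gamma)\,dN-\tfrac12dN\,(I-\Gamma)^\top.
$$

Put $w=(I-\Gamma)^\top u$ and $\varphi=u^\top\Phi u$. Then $\varphi=c-Y$, where $Y=\int w^\top dN\,u$ is a local martingale. Since $ww^\top\preceq(w^\top Rw)R^{-1}$ and $w^\top Rw\le\varphi$, inequality (A.4) gives

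$$
d\langle Y\rangle=u^\top dN\,ww^\top dN\,u\le\varphi\,dc.
$$

Stop at $\sigma$ or when $\varphi$ reaches a fixed level, whichever comes first. Let $x<\infty$ be the $L^r$-norm of the supremum of $\varphi$ up to that time, and let $y=\|c_\sigma\|_{L^r}$. By (A.1) and the Cauchy–Schwarz inequality, $x\le y+C\sqrt{rxy}$, so $x\le Cry$. Sending the level to infinity and using (A.5),

$$
\|\varphi_\sigma\|_{L^r}\le Cr^2\gamma.\tag{A.7}
$$

On the event $\{\sigma=1\}$,

$$u^\top(S-T_\epsilon)=\int_0^\sigma w^\top dS-u^\top F^{1/2}Z.$$

The stochastic integral has quadratic variation at most $\varphi_\sigma$. Since $\Gamma^\top u=u-w$, we have $u^\top\Gamma R\Gamma^\top u\le2u^\top Ru+2w^\top Rw$. Together with (A.2), this gives

$$
u^\top Fu\;\mathbb I\{\sigma=1\}\le(m_0+3m_\sigma)\,\mathbb I\{\sigma>0\}+2\varphi_\sigma.
$$

As $\{\sigma>0\}\in\mathcal H_0$, Jensen's inequality gives $\|m_0\mathbb I\{\sigma>0\}\|_{L^r}\le\gamma$. Apply (A.1) to the stochastic integral, and the Gaussian moment bound conditionally on $\mathcal H_1$ to $u^\top F^{1/2}Z$. With (A.7), we obtain a universal constant $C_1$ such that

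$$
\mathbb E\big[|u^\top(S-T_\epsilon)|^q\,\mathbb I\{\sigma=1\}\big]\le(C_1q^3)^{q/2}\,\mathbb E\big[(u^\top P_\sigma u)^{q/2}\,\mathbb I\{\sigma>0\}\big].\tag{A.8}
$$

Taking $\sigma=1$ proves (2.1) for $T_\epsilon$, with $M+\epsilon I$ in place of $M$.

**Part 5: bounding the error in $\ell_p$-norm**

If $p>\bar p$, then $\|x\|_p\le\|x\|_{\bar p}$ and $\|x\|_{\bar p/2}\le e^2\|x\|_{p/2}$. We may therefore assume $p=\bar p$. Let

$$
\mu_t=\mathbb E\big[\|\operatorname{diag}P_1\|_{p/2}\mid\mathcal H_t\big],\qquad\lambda=\frac{\eta^2}{C_1p^3},\qquad\sigma=1\wedge\inf\{t:\mu_t\ge\lambda\}.
$$

Doob's inequality gives $\mathbb P(\sigma<1)\le\mathbb E[\mu_1]/\lambda$. On $\{\sigma>0\}$, we have $\|\operatorname{diag}P_\sigma\|_{p/2}\le\mu_\sigma\le\lambda$. Summing (A.8) over $u=e_1,\dots,e_d$ with $q=p$,

$$
\mathbb E\big[\|S-T_\epsilon\|_p^p\,\mathbb I\{\sigma=1\}\big]\le(C_1p^3)^{p/2}\lambda^{p/2-1}\,\mathbb E[\mu_1]=\eta^p\,\mathbb E[\mu_1]/\lambda.
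$$

Hence $\mathbb P(\|S-T_\epsilon\|_p>\eta)\le2\mathbb E[\mu_1]/\lambda$. This is (2.2) for $T_\epsilon$ and $M+\epsilon I$.

**Part 6: conclusion**

Let $\xi$ be a real random variable generating $\mathcal H_0$ up to null sets. As $\epsilon\downarrow0$, the law of $(\xi,S)$ is fixed, and the law of $(\xi,T_\epsilon)$ converges to that of $(\xi,\Sigma^{1/2}Z)$. The triples $(\xi,S,T_\epsilon)$ are therefore tight. Take a subsequential weak limit, and realize it by drawing $T$ from its conditional law given $(\xi,S)$. Then $T\mid\mathcal H_0\sim\mathcal N(0,\Sigma)$.

The left-hand sides of (2.1) and (2.2) are lower semicontinuous under weak convergence, and the right-hand sides converge as $\epsilon\downarrow0$. Both inequalities thus hold for $T$, for all $u,q,p,\eta$. $\square$

**Proof** (Lemma 2.1). Call $M$ feasible if $-M\preceq A\preceq M$. Feasible matrices are positive semi-definite, so the sublevel sets of the objective are compact and the minimum is attained.

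The vectors $w=\operatorname{diag}D^2$ with $D\in\mathcal D_p$ form the non-negative part of the dual unit ball of $\ell_{p/2}$, which is compact and convex. The minimax theorem, applied to the bilinear function $\sum_jw_jM_{jj}$, gives

$$
\nu_p(A)=\max_{D\in\mathcal D_p}\ \inf_{M\text{ feasible}}\operatorname{Tr}(DMD).
$$

Evaluating $\pm DAD\preceq DMD$ in an eigenbasis of $DAD$ shows that the infimum is at least $\operatorname{Tr}|DAD|$. Conversely, with $D_\delta=D+\delta I$, the matrix $M=D_\delta^{-1}|D_\delta AD_\delta|D_\delta^{-1}$ is feasible and satisfies $\operatorname{Tr}(DMD)\le\operatorname{Tr}|D_\delta AD_\delta|$. Letting $\delta\downarrow0$ proves the formula. For $p=2$ the objective is $\operatorname{Tr}M$, so the case $D=I$ gives $\nu_2(A)=\operatorname{Tr}|A|$.

The matrix $|A|$ is feasible, and

$$
|A|_{jj}\le(A^2)_{jj}^{1/2}=\|Ae_j\|_2\le\|A\|_2.\tag{A.9}
$$

Finally, bounding the trace norm through the Frobenius norm gives $\operatorname{Tr}|DAD|\le\sqrt{\operatorname{rank}A}\,\|A\|_{\max}\operatorname{Tr}D^2$. Testing $D$ on the all-ones vector gives $\operatorname{Tr}D^2\le d^{2/p}$. $\square$

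**Proof** (Proposition 2.1). For (2.3), apply Theorem 2.1 to a measurable choice of minimizer in the definition of $\nu_p(\Omega)$. Such a choice exists because the sets of minimizers are non-empty and compact, with closed graph.

For (2.4), we discard each direction as soon as its variance is exhausted. Set $\tau_0=0$ and $J_0=I$. Suppose that $\tau_k\le1$, and that $J_k$ is an orthogonal projection of rank $d-k$ with $J_k(\Sigma-Q_{\tau_k})J_k\succeq0$. Let $\tau_{k+1}$ be the first $t\in[\tau_k,1]$ at which $v^\top(\Sigma-Q_t)v=0$ for some unit vector $v$ in the range of $J_k$. If there is no such time, set $\tau_{k+1}=\infty$ and stop. Otherwise, choose such a vector $v_{k+1}$ in an $\mathcal H_{\tau_{k+1}}$-measurable way, and put $J_{k+1}=J_k-v_{k+1}v_{k+1}^\top$.

By continuity, $J_k(\Sigma-Q_t)J_k\succeq0$ up to time $\tau_{k+1}\wedge1$. At a finite $\tau_{k+1}$, this matrix has $v_{k+1}$ in its kernel, so replacing $J_k$ by $J_{k+1}$ leaves it unchanged. Let $\Gamma_t=J_k$ on $(\tau_k,\tau_{k+1}]$, which defines a predictable process. By induction,

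$$
\Sigma-\int_0^t\Gamma\,dQ\,\Gamma=J_k(\Sigma-Q_t)J_k\succeq0\qquad\text{for }\tau_k\le t\le\tau_{k+1}\wedge1.
$$

Let $J$ be the last projection constructed. The matrix above at $t=1$ is $F=-J\Omega J$. By Lemma A.1, $T=\int_0^1\Gamma\,dS+F^{1/2}Z$ has the required conditional law. Since $v_k^\top Q_{\tau_k}v_k=v_k^\top\Sigma v_k$,

$$
\operatorname{Tr}\int_0^1(I-\Gamma)\,dQ\,(I-\Gamma)=\sum_kv_k^\top(Q_1-Q_{\tau_k})v_k=\operatorname{Tr}\big((I-J)\Omega\big).
$$

Adding $\operatorname{Tr}F$ gives $\mathbb E\|S-T\|_2^2\le\mathbb E\operatorname{Tr}\big((I-2J)\Omega\big)$. This is at most $\mathbb E\operatorname{Tr}|\Omega|$ because $I-2J$ is orthogonal. $\square$

**Proof** (Proposition 2.2). Let $M$ attain the minimum defining $\nu_p(A)$, and let $D$ attain the maximum in Lemma 2.1. Take $\Sigma=(M-A)/2$, and let $(S_t)$ be a Brownian motion with covariance $(M+A)/2$. Then $\Omega=A$.

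Put $K_\pm=D(M\pm A)D/2\succeq0$, and let $J$ be the projection onto the positive eigenspaces of $DAD=K_+-K_-$. Then

$$
\nu_p(A)=\operatorname{Tr}\big((2J-I)(K_+-K_-)\big)=\operatorname{Tr}(DMD)-2\operatorname{Tr}\big((I-J)K_+\big)-2\operatorname{Tr}(JK_-).
$$

As $\operatorname{Tr}(DMD)\le\|\operatorname{diag}M\|_{p/2}=\nu_p(A)$, the last two traces vanish and $\operatorname{Tr}(DMD)=\nu_p(A)$.

The vectors $DS$ and $DT$ have covariances $K_+$ and $K_-$. They therefore lie almost surely in the range and the kernel of $J$, respectively. Under any coupling,

$$
\|S-T\|_p^2\ge\|DS-DT\|_2^2=\|DS\|_2^2+\|DT\|_2^2=:Y,\qquad\mathbb EY=\nu_p(A).
$$

Since $Y$ is a sum of squares of centered Gaussian variables, Minkowski's inequality gives $\|Y\|_{L^2}\le\sqrt3\,\mathbb EY$. The Paley–Zygmund inequality yields $\mathbb P(Y\ge\mathbb EY/2)\ge1/12$. $\square$

**Proof** (Corollary 2.1).

**Part 1: embedding in continuous time**

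Let $\xi_i$ be a real random variable generating $\mathcal H_i$. On a new space, take a copy of $\xi_0$ and an independent Brownian motion, with augmented filtration $(\mathcal G_t)$. Successively generate $\xi_i$ from its conditional law given $\xi_0,\dots,\xi_{i-1}$, by applying the conditional quantile transform to the Brownian increment over $[(i-1)/n,i/n]$. This reproduces the law of the data, so any coupling constructed here transfers to the original space. Moreover, $X_i$ has mean zero and covariance $V_i$ given $\mathcal G_{(i-1)/n}$.

Let $S_t=\mathbb E[S\mid\mathcal G_t]$, with quadratic variation $Q_t$, and put $\Delta_i=Q_{i/n}-Q_{(i-1)/n}$. Then $\Delta_i$ is the total quadratic variation of $\mathbb E[X_i\mid\mathcal G_t]$, and $\mathbb E[\Delta_i\mid\mathcal G_{(i-1)/n}]=V_i$. We have

$$
Q_1-\Sigma=\Omega+\Xi,\qquad\Xi=\sum_{i=1}^n(\Delta_i-V_i).
$$

By (2.3) and the triangle inequality for $\nu_p$, it suffices to show that $\mathbb E[\nu_p(\Xi)]\le C\bar p\,d^{1/p}\kappa_{p,k}$. If $p>\bar p$, then $\nu_p\le\nu_{\bar p}$, $d^{1/\bar p}\le e$ and $\kappa_{\bar p,k}\le e\,\kappa_{p,k}$. We may therefore assume $p=\bar p$.

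**Part 2: bounding the embedding error**

Define the norm $\|A\|_{p,2}=(\sum_j\|Ae_j\|_2^p)^{1/p}$. By (A.9) and Hölder's inequality, $\nu_p(\Xi)\le d^{1/p}\|\Xi\|_{p,2}$. Since $\Delta_i\succeq0$, we have $\|\Delta_ie_j\|_2^2\le(\Delta_i)_{jj}\operatorname{Tr}\Delta_i$, and so

$$
\|\Delta_i\|_{p,2}^2\le\|\operatorname{diag}\Delta_i\|_{p/2}\,\operatorname{Tr}\Delta_i.
$$

Let $s=k/2$. Lemma A.3 applies with $c_j$ the quadratic variation of $\mathbb E[X_{ij}\mid\mathcal G_t]$ and $m_j(t)=\mathbb E[X_{ij}^2\mid\mathcal G_t]$. Using its part (ii) with $r=p/2$ and $r=1$, followed by the Cauchy–Schwarz inequality,

$$
a:=\Big(\sum_i\mathbb E\|\Delta_i\|_{p,2}^s\Big)^{1/s}\le C\sqrt p\,\kappa_{p,k}.
$$

For martingale differences $\zeta_i$ with values in an $L^p$ space, $p\ge2$, one has $\mathbb E\|\sum_i\zeta_i\|^2\le(p-1)\sum_i\mathbb E\|\zeta_i\|^2$ (Pinelis, 1994, Section 2). This applies to $\|\cdot\|_{p,2}$, because $A\mapsto(Z^\top Ae_j)_{j\le d}$ is a multiple of an isometry into an $L^p$ space.

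We may assume $0<a<\infty$. Split each $\Delta_i$ according to whether $\|\Delta_i\|_{p,2}\le a$, and center both parts conditionally on $\mathcal G_{(i-1)/n}$. Use the preceding inequality for the small parts and the triangle inequality for the large parts. This gives

$$
\mathbb E\|\Xi\|_{p,2}\le2\sqrt{p-1}\,(a^{2-s}a^s)^{1/2}+2a^{1-s}a^s\le4\sqrt p\,a\le Cp\,\kappa_{p,k},
$$

which proves (2.5).

**Part 3: conditionally Gaussian increments**

Use a $(d+1)$-dimensional Brownian motion $(\beta,\beta')$, and set $dS_t=(nV_i)^{1/2}d\beta_t$ on the $i$th interval. Generate $\xi_i$ from the increment of $\beta'$, using its conditional law given $\xi_0,\dots,\xi_{i-1}$ and $X_i=S_{i/n}-S_{(i-1)/n}$. This again reproduces the law of the data, and now $\Xi=0$. Theorem 2.1 and Proposition 2.1 apply directly. $\square$

### A.3 Strong approximation under entrywise conditions

**Proof** (Proposition 3.1). Part (i) is (2.5) with $p=\infty$ and $k=4$, since $\kappa_{\infty,4}\le\sqrt{nd}$ and $\nu_\infty(\Omega)\le\sqrt d\,\|\Omega\|_{\max}$. We prove (ii).

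**Part 1: constructing the martingale**

Set

$$
m=\lfloor n/d\rfloor,\qquad b=\lfloor\omega/\sqrt d\rfloor,\qquad a=\max\{1,\lfloor\sqrt b/2\rfloor\}.
$$

Then $1\le b\le m$, $\ b\ge\omega/(2\sqrt d)$ and $b/16\le a^2\le b$.

Take $d$ independent simple random walks started at zero. Stop the $k$th walk at its first visit to $a\mathbb Z$ at or after step $m-\lfloor b/2\rfloor$, or at step $m$ if that is earlier. Denote the stopping step by $\tau_k$ and the final position by $Y_k$.

Allot $m$ consecutive time indices to each walk. Let $X_i$ be $h_k$ times the current step of the $k$th stopped walk, where $h_1,\dots,h_d\in\{-1,1\}^d$ are orthogonal. Set $X_i=0$ at unused indices. With $v=\mathbb E\tau_k\in[m/2,m]$,

$$
S=\sum_kY_kh_k,\qquad\Sigma=vd\,I,\qquad\Omega=\sum_k(\tau_k-v)h_kh_k^\top,
$$

and $n/4\le vd\le n$. Each entry of $\Omega$ is a sum of $d$ independent centered variables, each with range of length at most $b/2$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

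$$\mathbb E\|\Omega\|_{\max}\le\frac{b\sqrt d}{4}\sqrt{2\log(2d^2)}\le\omega\sqrt{\log2d}.$$

**Part 2: separating it from the Gaussian law**

We first show that $\mathbb P(Y_k\notin a\mathbb Z)\le1/8$. This is trivial if $a=1$. Otherwise $a^2\le b/4$, and the expected time to reach $a\mathbb Z$ from any integer is at most $a^2/4$. Markov's inequality bounds the probability by $a^2/(2b)\le1/8$.

Write $T=\sum_kG_kh_k$, where $G_k=h_k^\top T/d\sim\mathcal N(0,v)$. The density $g$ of $G_k$ is unimodal, so $\sum_{z\in\mathbb Z}g(x+az)\le1/a+\max g$ for all $x$. Since $a^2\le2v$,

$$
\mathbb P\big(\operatorname{dist}(G_k,a\mathbb Z)\le a/32\big)\le\frac a{16}\left(\frac1a+\frac1{\sqrt{2\pi v}}\right)\le\frac18.
$$

Under any coupling, therefore, $\mathbb P(|Y_k-G_k|\le a/32)\le1/4$. By Markov's inequality, with probability at least $1/2$ there are at least $d/2$ indices with $|Y_k-G_k|>a/32$. On that event,

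$$
\|S-T\|_\infty^2\ge\frac{\|S-T\|_2^2}d=\sum_k(Y_k-G_k)^2\ge\frac{da^2}{2^{11}}\ge\frac{\omega\sqrt d}{2^{16}}.\qquad\square
$$

**Proof** (Proposition 3.2). Put $\delta=n^{-1/(\alpha+4)}$. Implicit constants depend only on $\alpha$ and $c_0$.

**Part 1: upper bound**

Take a $\delta$-cover $\mathcal F_\delta\subseteq\mathcal F$ of size $d\lesssim\delta^{-\alpha}$. Proposition 3.1(i) gives a coupling with

$$
\max_{f\in\mathcal F_\delta}|S(f)-T(f)|\lesssim_{\mathbb P}(n\delta^{-\alpha})^{1/4}(\log n)^2=\delta\sqrt n\,(\log n)^2.
$$

Extend $T$ to $\mathcal F$ using its conditional Gaussian law. Its increments are Gaussian with the same variances as those of $S$, so $\|T(f)-T(g)\|_\psi\lesssim\sqrt n\,\rho(f,g)$.

Write $N_\varepsilon=N(\varepsilon/2,\mathcal F,\rho)$, which bounds the $\varepsilon$-packing number. For $Y=S$ and for $Y=T$, Theorem 2.2.4 of van der Vaart and Wellner (1996) gives

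$$
\Big\|\sup_{\rho(f,g)\le\delta}|Y(f)-Y(g)|\Big\|_\psi\lesssim\sqrt n\left(\int_0^\delta\log(1+N_\varepsilon)\,d\varepsilon+\delta\log(1+N_\delta^2)\right)\lesssim\delta\sqrt n\log n.
$$

The triangle inequality yields the stated rate.

**Part 2: lower bound**

Let $d$ be the power of two in $(\delta^{-\alpha}/2,\delta^{-\alpha}]$, so that $d\le n$. Let $W_i\in[-1,1]^d$ be the martingale differences from Proposition 3.1(ii) with $\omega=n/\sqrt d$. Take $\mathcal F=\{x\mapsto\delta x_j:1\le j\le d\}$.

By Azuma's inequality, the increment condition holds with $\rho(f,g)=C\delta$ for $f\ne g$. Then $N(\varepsilon,\mathcal F,\rho)\le d\le(C/\varepsilon)^\alpha$ for $\varepsilon\le C\delta$, and the covering number equals one for larger $\varepsilon$. Also,

$$
\mathbb E\sup_{f,g}|\Omega(f,g)|\le\delta^2nd^{-1/2}\sqrt{\log2d}\le\sqrt{2n\log2n}.
$$

All the assumptions therefore hold when $c_0$ is large enough. By Proposition 3.1(ii), every coupling has error at least $\delta d^{1/4}\omega^{1/2}/256=\delta\sqrt n/256$ with probability at least $1/2$. $\square$
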